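# Exact Limits of Model Selection from Training Error Rates for Decision Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected error analysis (Scheffer & Joachims, 1999) assesses a model by the distribution of the training error rates of its hypotheses. We determine how far any method of this kind can be improved for binary classification with *decision tables*, the models that consist of all labelings of $n$ fixed leaves. The method may see the training error of every hypothesis in every model. For sample size $m$, let $g=\min\{\gamma,\sqrt{n/(2\pi m)}\}$, where $\gamma\approx0.1557$ is the maximum of an explicit Bessel expression. Suppose that $n\ge m\to\infty$, or that $n\to\infty$ and $n/m\to0$. Then the minimax error in estimating the expected generalization error of the training error minimizer is $(1+o(1))\,g/2$. The minimax regret in selecting among a fixed number $k$ of tables over disjoint attributes is $(1+o(1))(1-1/k)\,g$. Hold-out testing achieves $o(g)$ in both tasks. The lower bounds come from problems in which relevant and irrelevant attributes produce indistinguishable training errors. The matching algorithm reads only the first two bars of the error histogram.

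## 1 Introduction

A classification learner receives a sample of labeled instances and a *model*, which is a set of hypotheses. It returns a hypothesis with few mistakes on the sample. Since the observed error of that hypothesis understates its true error, *model selection* needs further information. How much information is enough?

Three answers have been proposed. *Complexity penalization* uses the least training error and the size of the model. Kearns *et al.* (1997) proved that every such rule fails on some problems. *Hold-out testing* avoids this failure by running the learner on part of the data. The *expected error analysis* of Scheffer and Joachims (1999) lies between the two. It uses the histogram of the training errors of all hypotheses in the model, and its authors point out that it thereby escapes the lower bound of Kearns *et al.*

Their derivation assumes that the training errors of distinct hypotheses are independent, and it substitutes the observed histogram for the true one. One may hope that a better treatment of these two steps would give a method as reliable as hold-out testing. We show that no treatment can do so, even for the models used in their Boolean experiments: all functions of a given set of attributes. We also find the size of the unavoidable loss.

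**This paper's scope.** In Section 3, we consider every rule that depends on the sample only through the training errors of the hypotheses. We construct problems with $k$ blocks of attributes. Learning from one block gives an error arbitrarily close to $\frac12-\gamma\approx0.344$, while every function of any other block has error $\frac12+o(1)$. Asymptotically, no such rule finds the useful block more often than a random guess. An algorithm with a matching guarantee shows that the construction is extremal for decision tables.

Section 4 shows that hold-out testing does better. Section 5 identifies the missing information and gives two conditions under which it is not needed. Related work is discussed in Section 6. All lower bounds are minimax statements, so the hard problem may depend on the sample size.

## 2 Preliminaries

**Instances.** Labels lie in $\{-1,+1\}$. A problem is a distribution $D$ of labeled instances, and a sample $S$ consists of $m\ge2$ independent draws from $D$.

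**Models.** A *stem* partitions the instances into $n$ leaves. Its model, a *decision table*, contains all $2^n$ labelings of the leaves. To study $k$ models, we take the instance space $\{0,\dots,n-1\}^k$ and let $H_j$ contain all functions of coordinate $j$. For $n=2^i$, these are the Boolean functions of the $j$th block of $i$ attributes. Any $k$ stems with at most $n$ leaves each map into this setting, so our upper bounds cover them too.

**Hypotheses and Error.** Fix a stem. Let $p_i$ and $q_i$ be the probabilities of drawing a positive and a negative example in leaf $i$. Put $w_i=p_i+q_i$ and $\delta_i=p_i-q_i$. Let $N_i^+$ and $N_i^-$ be the corresponding sample counts, and call $d_i=N_i^+-N_i^-$ the *margin* of the leaf. The true and empirical zero-one errors are

$$E_D(h)=\frac12-\frac12\sum_i h(i)\delta_i,\qquad E_S(h)=\frac12-\frac1{2m}\sum_i h(i)d_i. \tag{1}$$

**Learner.** The learner returns a uniformly random minimizer of $E_S$. Thus it labels leaf $i$ by the sign of $d_i$, and tosses a fair coin if $d_i=0$. We write $h_j$ for its output in $H_j$, and $L(H_j)=\mathbf E\,E_D(h_j)$ for the *expected error* of the model. For a fixed model and sample size $t$, we write $L_t$, $P_t$ and $\mathbf E_t$. With $\operatorname{sgn}0=0$, we have $L_t=\frac12-\frac12\sum_i\delta_i\mathbf E_t\operatorname{sgn}d_i$.

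**Landscape Rules.** The *landscape* is the function $h\mapsto E_S(h)$ on $H_1\cup\dots\cup H_k$. By Equation 1, it is equivalent to the list of all margins. A *landscape rule* is a possibly randomized function of the landscape. It knows $m$ and the models, and has no computational limits. Every method based on error histograms is a landscape rule. Taking infima over landscape rules $F$ and $\hat\jmath$, define

$$\mathrm{Est}=\inf_F\sup_D\mathbf E\,|F-L(H_1)|,\qquad \mathrm{Reg}=\inf_{\hat\jmath}\sup_D\Big(\mathbf E\,E_D(h_{\hat\jmath})-\min_jL(H_j)\Big).$$

**Notation.** The letters $C$ and $c$ denote positive absolute constants which may change from line to line. With the modified Bessel functions $I_s(\lambda)=\sum_{j\ge0}(\lambda/2)^{2j+s}/(j!\,(j+s)!)$, let

$$\psi(\lambda)=\tfrac12e^{-\lambda}\big(I_1(\lambda)+I_2(\lambda)\big),\qquad \gamma=\max_{\lambda>0}\psi(\lambda),\qquad g=\min\Big\{\gamma,\sqrt{\tfrac{n}{2\pi m}}\Big\}. \tag{2}$$

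As $\lambda\to\infty$, we have $\psi(\lambda)\sim(2\pi\lambda)^{-1/2}$. The recurrences $I_{s-1}-I_{s+1}=2sI_s/\lambda$ and $2I_s'=I_{s-1}+I_{s+1}$ give $\psi'=e^{-\lambda}(I_1-2I_2)/(2\lambda)$ and $I_2<\lambda I_1/4$. The maximum is therefore attained at some $\lambda^*>2$. Numerically, $\lambda^*\approx2.45$ and $\gamma\approx0.1557$.

## 3 The Limits of Expected Error Analysis

We begin with the idea. A positive and a negative example in the same leaf cost every hypothesis exactly one mistake. The landscape reveals how many such pairs there are, but not where they lie. If they are spread over many small leaves, the margins may be pure noise. If they all lie in one large leaf, the other margins may be pure signal. We show that these two explanations can produce the same distribution of margins.

### 3.1 A Noise-Free Twin of a Noisy Leaf

For $a,b>0$, let $\Delta_{a,b}=U-V$, where $U$ and $V$ are independent Poisson variables with means $a$ and $b$. This is the margin of a noisy leaf under Poisson sampling. For real $z$, let $\Pi_z$ be the law of $\operatorname{sgn}(z)\cdot\mathrm{Poi}(|z|)$, the margin of a noise-free leaf.

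**Lemma 1** *There is a positive measure $\nu_{a,b}$ on $[-b,a]$, of total mass $1+P(\Delta_{a,b}=0)$, such that*

$$P(\Delta_{a,b}=d)=\int\Pi_z(d)\,\nu_{a,b}(dz)\quad\text{for all integers }d\ne0. \tag{3}$$

**Proof.** Let $\tau_1<\tau_2<\cdots$ be the points of a unit-rate Poisson process independent of $V$, and put $\tau_0=0$. Let $U$ count the points in $(0,a]$. Then $U\ge V$ exactly when $\tau_V\le a$. On this event, $U-V$ counts the points in $(\tau_V,a]$. Given $V$ and $\tau_V$, this count is Poisson with mean $a-\tau_V$.

The law of $a-\tau_V$, restricted to this event, therefore has mass $P(\Delta_{a,b}\ge0)$ and satisfies Equation 3 for $d>0$. Exchanging the roles of $a$ and $b$ gives a measure on $[-b,0]$, of mass $P(\Delta_{a,b}\le0)$, for $d<0$. Add the two measures. ∎

This waiting-time representation is a form of the connection between Poisson differences and noncentral $\chi^2$ laws (Johnson, 1959). What matters here is that the surplus mass falls entirely on margin zero, where it can be hidden among empty leaves.

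### 3.2 Lower Bounds

A *prior* is a distribution over problems. It induces a law of the landscape: draw $D$, then draw a sample of size exactly $m$.

**Theorem 1 (A Hidden Relevant Block)** *Fix $k\ge2$ and $\epsilon>0$, and let $n\ge m\to\infty$. There are priors $\mathcal P_1,\dots,\mathcal P_k$ whose landscape laws are within $o(1)$ of each other in total variation, with the following property. Under $\mathcal P_j$, with probability tending to one,*

$$L(H_j)\le\tfrac12-\gamma+\epsilon,$$

*whereas every hypothesis in every other model has true error $\frac12+o(1)$.*

The construction also works when the models are small relative to the sample.

**Theorem 2 (Lower Bound)** *Fix $k$, with $k\ge2$ for the claims about $\mathrm{Reg}$. If $n\ge m\to\infty$, or if $n\to\infty$ and $n/m\to0$, then*

$$\mathrm{Est}\ge(1-o(1))\,\frac g2,\qquad \mathrm{Reg}\ge(1-o(1))\Big(1-\frac1k\Big)g.$$

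*Along any sequence with $n,m\to\infty$, both quantities are eventually at least $cg$.*

Nesting the models does not remove the difficulty. It arises already in deciding whether to prune a tree to its root.

**Theorem 3 (Nested Models)** *Let $H_0$ consist of the two constant hypotheses, and let $H_1\supset H_0$ be a decision table with $n\ge m$ leaves. For all sufficiently large $m$, every landscape rule that chooses between them has regret at least $0.036$ on some problem.*

Theorems 1 to 3 are proved in Appendix B.

### 3.3 An Optimal Model Selection Algorithm

For a decision table $H$, let $n_1$ be the number of leaves with $|d_i|=1$, and define

$$G=\min_{h\in H}E_S(h)+\frac{n_1}{2m}=\frac12-\frac1{2m}\sum_i\big(|d_i|-\mathbf 1\{|d_i|=1\}\big). \tag{4}$$

On noise-free data, the correction is half of the Good–Turing estimate of the unseen mass (Good, 1953).

The statistic $G$ can be read from the histogram. If $e^*$ is the least number of training mistakes, Equation 1 gives

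$$\sum_{h\in H}t^{mE_S(h)}=t^{e^*}\prod_i\big(1+t^{|d_i|}\big). \tag{5}$$

This product underlies the histogram algorithm in Appendix E of Scheffer and Joachims (1999). It shows that $n_1$ is the number of hypotheses with $e^*+1$ mistakes divided by the number with $e^*$ mistakes.

The selection algorithm has three steps.

1. Compute $G_j$ for each model.
2. Find the number $\tau$ with $\sum_j(\tau-G_j)_+=g$.
3. Select model $j$ with probability $(\tau-G_j)_+/g$.

These probabilities are the "sparsemax" weights of Martins and Astudillo (2016).

**Theorem 4 (Upper Bound)** *For all $n,m,k$ and every problem,*

$$\mathbf E\,\big|G_1+g/2-L(H_1)\big|\le g/2+C/\sqrt m,$$

*and the selection algorithm has regret at most $(1-1/k)g+Ck/\sqrt m$.*

The proof is in Appendix C. In both regimes of Theorem 2 we have $m^{-1/2}=o(g)$, so the bounds match:

| Regime | $\mathrm{Est}$ | $\mathrm{Reg}$ |
|---|---|---|
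| $n\ge m\to\infty$ | $\to\gamma/2\approx0.078$ | $\to(1-1/k)\gamma$ |
| $n\to\infty,\ n/m\to0$ | $\sim\sqrt{n/(8\pi m)}$ | $\sim(1-1/k)\sqrt{n/(2\pi m)}$ |

## 4 Comparison with Hold-Out Testing

The loss in Section 3 comes from discarding information that the sample contains.

**Theorem 5** *Let $\bar n=\min\{n,m\}$, and hold out $\lceil m\bar n^{-1/3}/2\rceil$ examples. For every problem and every decision table $H$ with at most $n$ leaves, the hold-out estimate of $L(H)$ has expected absolute error at most $C\bar n^{1/6}/\sqrt m$. Selecting the best of $k$ such tables by this estimate, and retraining on the whole sample, has regret at most $Ck\bar n^{1/6}/\sqrt m$.*

The proof is in Appendix D. Since $g$ is of order $\bar n^{1/2}/\sqrt m$, hold-out testing improves on the worst case of every landscape rule by a factor of order at least $\bar n^{1/3}$, for fixed $k$. Distribution-free guarantees for cross validation of such learners are classical (Devroye *et al.*, 1996, Chapter 24). We include this version to obtain the comparison in both regimes.

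## 5 What Is Missing from the Training Errors?

Let $J_i$ equal $2\min\{N_i^+,N_i^-\}$ if $d_i=0$, equal $\min\{N_i^+,N_i^-\}$ if $|d_i|=1$, and equal zero otherwise. Put $J=\sum_iJ_i$. Appendix C proves the leave-one-out identity

$$L_{m-1}=\mathbf E\,G+\frac{\mathbf E\,J}{2m}. \tag{6}$$

The first term is visible in the landscape. The second counts contradictory pairs in leaves whose vote is almost tied. It vanishes when no leaf contains both labels. It can also be recovered when the leaf probabilities are known.

**Theorem 6** *Let $H$ be a decision table with any number of leaves.*

*(a) If $p_iq_i=0$ for every leaf, then $\mathbf E|G-L(H)|\le C/\sqrt m$.*

*(b) There is an estimate, computed from the landscape and the leaf probabilities $w_i$, whose expected absolute error is at most $Cm^{-1/6}$ on every problem. If the $w_i$ are equal, it needs only the histogram.*

The proof is in Appendix D. A nonvanishing lower bound thus requires both mixed labels within leaves and an unknown instance distribution. In particular, our lower bounds do not apply to the Boolean problems with uniformly distributed instances that Scheffer and Joachims analyze.

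## 6 Discussion and Related Work

### 6.1 Known Approaches and Lower Bounds

**Methods based on training errors.** Langford and McAllester (2004) gave the histogram approach a foundation without independence assumptions, in the form of a computable upper bound on the true error. Maurer (2025) and Maurer *et al.* (2026) bound the error of Gibbs learners through the distribution of training losses. Zrnic and Fithian (2024) derive confidence intervals for an empirical winner from the scores of all candidates. With the zero-one loss, and with priors and tail bounds fixed in advance, these are landscape rules. Our results leave their validity untouched, but limit their use as estimates of $L(H)$ and as selection criteria.

**Lower bounds.** The closest earlier result is that of Kearns *et al.* (1997). It concerns rules that see one training error and one complexity value per model. Theorems 2 and 3 allow all $2^n$ training errors, together with the identity of each hypothesis, and Theorem 2 has the optimal constant.

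Bartlett *et al.* (2010) show that the losses observed on a sample need not determine the error of the empirical minimizer when the class is unknown. Gastpar *et al.* (2023) and Feldman *et al.* (2026) exhibit known learners whose error cannot be estimated even from the entire sample. Such examples defeat cross validation as well. In our setting, the models and the learner are known and hold-out testing succeeds. We know of no earlier separation of hold-out testing from all landscape rules.

Testing between mixtures under Poisson sampling is a standard lower bound method (*e.g.,* Wu & Yang, 2016). Here Lemma 1 matches the mixtures exactly, and Appendix B transfers the match to a fixed sample size and to several models that share their labels.

### 6.2 The Value of the Histogram

When $n/m\to\infty$, the histogram does improve on the least training error. Consider problems in which all labels are positive. The least training error is zero both when $D$ is concentrated on one leaf and when it is uniform. The expected errors are $0$ and $\frac12(1-1/n)^m\to\frac12$. An estimate based on the least training error therefore has worst-case error at least $\frac14-o(1)$. The second bar of the histogram reduces this to about $0.078$, and the rest of the landscape gives no further reduction.

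When $n\to\infty$ and $n/m\to0$, the correction in Equation 4 is at most $n/(2m)=o(g)$. The least training error alone then attains both minimax values to first order.

### 6.3 Limitations and Future Work

The constants concern two labels and models with a single stem. Theorem 4 does not cover models that also search over stems. For $n/m$ tending to a limit in $(0,1)$, Theorems 2 and 4 determine the minimax values only up to a constant factor. We do not claim that the rates in Theorems 5 and 6(b) are optimal.

### 6.4 Concluding Remarks

For decision tables, no refinement of expected error analysis that uses only training errors can match the worst-case performance of hold-out testing. A better method needs a further statistic. The number of examples in each leaf is a natural choice, since together with the margins it determines the missing term in Equation 6.

## A Appendix: Stability of the Learner

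**Lemma 2** *For every decision table with $n$ leaves, every problem, and $t\ge1$:*

*(a) Each leaf with $w_i>0$ satisfies $P_t(|d_i|\le1)\le C(1+tw_i)^{-1/2}\exp(-t\delta_i^2/(4w_i))$.*

*(b) $0\le L_t-L_{t+1}\le C\sqrt{\min\{n,t\}}\,/\,t^{3/2}$.*

*(c) The true error $Z_t$ of the learner's output satisfies $\mathbf E|Z_t-L_t|\le C/\sqrt t$.*

**Proof.** (a) Drop the index and put $\beta=\delta/w$. Given that the leaf contains $s$ examples, the probability equals

$$\binom{s}{\lfloor s/2\rfloor}\Big(\frac{1-\beta^2}{4}\Big)^{\lfloor s/2\rfloor}\le C(1+s)^{-1/2}e^{-\beta^2s/2}.$$

For $s\sim\mathrm{Bin}(t,w)$, we have $\mathbf E(1+s)^{-1}\le2/(1+tw)$ and $\mathbf Ee^{-\beta^2s}\le e^{-tw\beta^2/2}$. Apply the Cauchy–Schwarz inequality.

(b) The multinomial formula gives $pP_t(d=-1)=qP_t(d=1)$. Hence

$$\mathbf E_{t+1}\operatorname{sgn}d-\mathbf E_t\operatorname{sgn}d=pP_t(d\in\{-1,0\})-qP_t(d\in\{0,1\})=\delta P_t(d=0).$$

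By (a),

$$L_t-L_{t+1}=\frac12\sum_i\delta_i^2P_t(d_i=0)\le\frac Ct\sum_i\frac{w_i}{\sqrt{1+tw_i}}\le\frac Ct\min\{1,\sqrt{n/t}\}.$$

(c) Define all $Z_s$ from one infinite sequence of examples and one tie-breaking coin per leaf. A new example can change only the label of its own leaf, and only if the margin there is at most one in absolute value. Thus (a) gives, for $s\ge1$,

$$\mathbf E|Z_{s+1}-Z_s|\le\sum_iw_i|\delta_i|P_s(|d_i|\le1)\le C/s.$$

For an independent $M\sim\mathrm{Poi}(t)$, it follows that

$$\mathbf E|Z_M-Z_t|\le (C/t)\,\mathbf E|M-t|+P(M<t/2)\le C/\sqrt t.$$

With $M$ examples, the leaves are independent. By the Chernoff bound, a leaf with $\delta_i\neq0$ receives its worse label with probability at most $\exp(-t(\sqrt{p_i}-\sqrt{q_i})^2)\le\exp(-t\delta_i^2/(2w_i))$. Hence

$$\operatorname{Var}Z_M\le\sum_i\delta_i^2e^{-t\delta_i^2/(2w_i)}\le1/t.$$

Finally, $\mathbf E|Z_t-L_t|\le2\,\mathbf E|Z_t-\mathbf EZ_M|\le C/\sqrt t$. ∎

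## B Proofs of Theorems 1, 2, and 3

### B.1 The priors

Fix $k\ge2$ and $\eta\in(0,1)$. We use leaves $0,1,\dots,r$, where $r\le n-1$, and leave the others empty. There are two parameter settings.

- **Setting I.** The numbers $\lambda\ge2$ and $\theta\in[\frac12,1)$ are fixed, $\rho=\frac12$, and $r=\lfloor2(1-\eta)m/\lambda\rfloor$.
- **Setting II.** Here $\theta=\frac12$, $\rho=1-\eta$, $r\to\infty$, and $\lambda=m/r\to\infty$.

In both settings, $\rho r\lambda/m\to1-\eta$. Implied constants may depend on the fixed parameters. Put $a_0=\theta\lambda$, $b_0=(1-\theta)\lambda$, $\epsilon_1=r^{1/6}/\sqrt m$ and $\epsilon_2=r^{1/3}/\sqrt m$. Then

$$m^{-1/2}\ll\epsilon_1\ll\epsilon_2\ll\lambda^{-1/2}. \tag{7}$$

To *draw $(a,b)$* means to draw them independently and uniformly from $[a_0,(1+\epsilon_2)a_0]$ and $[b_0,(1+\epsilon_2)b_0]$. To *draw an active set* means to include each of the leaves $1,\dots,r$ independently with probability $\rho$.

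For large $m$, the measure $\rho\nu_{a,b}$ has mass at most one. This is immediate in Setting I, and holds in Setting II because $P(\Delta_{a,b}=0)\to0$ uniformly. Equation 3 gives

$$\int z_+\,d\nu_{a,b}\le a,\quad\int z_-\,d\nu_{a,b}\le b,\quad\int z\,d\nu_{a,b}=a-b,\quad\int z^2d\nu_{a,b}\le\mathbf E\Delta_{a,b}^2=O(\lambda). \tag{8}$$

The last bound uses $(a-b)^2\le\epsilon_2^2\lambda^2=o(\lambda)$ in Setting II. Equation 3 also gives

$$\Phi(a,b):=\int|z|(1-e^{-|z|})\,d\nu_{a,b}=\mathbf E|\Delta_{a,b}|-P(|\Delta_{a,b}|=1). \tag{9}$$

The prior $\mathcal P_j$ generates a problem in two steps.

**Step 1: coordinate $j$ and the label.** Draw $(a,b)$. Draw $z_1,\dots,z_r$ independently from $\rho\nu_{a,b}$, completed to a probability measure by an atom at zero. Independently draw $T\sim\mathrm{Gamma}(m+1,1)$ and $u$ uniform on $[0,\epsilon_1]$. With $A=\sum_i(z_i)_+$ and $B=\sum_i(z_i)_-$, set

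$$p_i=\frac{(z_i)_+}T,\quad q_i=\frac{(z_i)_-}T\quad(1\le i\le r),\qquad p_0=\theta+u-\frac AT,\quad q_0=1-\theta-u-\frac BT.$$

Only leaf $0$ contains both labels.

**Step 2: the other coordinates.** For each $l\ne j$, independently draw a new pair $(a,b)$ and an active set, whose size we call $R$. Given a positive label, coordinate $l$ takes each active value with probability $a/(\theta m)$. Given a negative label, it takes each with probability $b/((1-\theta)m)$. The remaining probability goes to leaf $0$. All coordinates are independent given the label.

If a step would produce a negative probability, put that coordinate in leaf $0$ with certainty, keeping the probability of a positive label at $\theta+u$.

These exceptions have probability $o(1)$. In Step 2, $R\lambda/m\to1-\eta$ in probability. In Step 1, $T=m+O_P(\sqrt m)$. By Equation 8, given $(a,b)$, the sums $A$ and $B$ have means at most $\rho ra$ and $\rho rb$, and variances $O(m)$. So, with probability tending to one,

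$$p_0,q_0\ge\eta(1-\theta)/2\quad\text{for every }u\in[0,\epsilon_1]. \tag{10}$$

### B.2 The landscapes are indistinguishable

**Lemma 3** *Consider a sequence of pairs $(W,M)$ with $M$ integer-valued, and intervals $K$ of length $\ell\to\infty$. Suppose that $P(M\in K)\to1$ and $\max_tP(M=t\mid W)\le(1+o_P(1))/\ell$. Then, up to $o(1)$ in total variation, $M$ is uniform on $K\cap\mathbb Z$ and independent of $W$.*

**Proof.** The interval contains $\ell+O(1)$ integers. Given $W$, the total excess of the point probabilities of $M$ over the uniform ones is at most $P(M\notin K\mid W)+o_P(1)$. This excess is the conditional total variation distance. It is bounded by one, so its expectation tends to zero. ∎

We will bound point probabilities using the identities

$$\int_0^1P(\mathrm{Bin}(s,v)=t)\,dv=\frac1{s+1},\qquad\int_0^\infty P(\mathrm{Poi}(v)=t)\,dv=1, \tag{11}$$

which hold for $0\le t\le s$ and $t\ge0$, respectively.

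Define a law $Q$ on $\mathbb Z^r$ as follows. Draw $(a,b)$ and an active set. Give each active leaf independent Poisson counts with means $a$ and $b$, leave the others empty, and record the margins. Let $m_+$ be the number of positive labels in the sample, and let $K=[\theta m,(\theta+\epsilon_1)m]$.

**Lemma 4** *Under every $\mathcal P_j$, the joint law of $m_+$ and the $k$ margin vectors $(d_1,\dots,d_r)$ is within $o(1)$ of $\mathrm{Unif}(K\cap\mathbb Z)\otimes Q^{\otimes k}$ in total variation. Consequently, the landscape laws of the $k$ priors are within $o(1)$ of each other.*

**Proof.** *Coordinate $j$.* Realize $T$ as the $(m+1)$st point of a unit-rate Poisson process independent of $(a,b,z,u)$. Given $T$, the first $m$ points, in random order, are independent and uniform on $(0,T)$.

Starting at zero, lay out consecutive intervals of lengths $|z_1|,\dots,|z_r|$. A point in the $i$th interval becomes an example in leaf $i$ with label $\operatorname{sgn}z_i$. A point in $(A+B,T)$ becomes an example in leaf $0$, and is independently labeled positive with probability

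$$v=\frac{T(\theta+u)-A}{T-A-B}.$$

On the event (10), this generates the required sample. The margins $d_1,\dots,d_r$ are then the signed counts of the whole Poisson process in the intervals.

Without conditioning on (10), those signed counts have exactly the law $Q$. Indeed, given $(a,b)$ they are independent, and by Lemma 1 each takes a value $d\ne0$ with probability $\rho P(\Delta_{a,b}=d)$.

Let $N$ be the total count in the intervals, so that $N=A+B+O_P(\sqrt m)$. Let $W$ consist of $a,b,z$ and the process. Given $W$ and (10), $m_+$ is a constant plus a $\mathrm{Bin}(m-N,v)$ variable, where $v$ is uniform on an interval of length $\epsilon_1T/(T-A-B)$. Equation 11 yields

$$\max_tP(m_+=t\mid W)\le\frac{T-A-B}{\epsilon_1T\,(m-N+1)}=\frac{1+o_P(1)}{\epsilon_1m}.$$

The equality uses (10), which makes $T-A-B$ of order $m$. Also $m_+=(\theta+u)m+O_P(\sqrt m)$, so $P(m_+\in K)\to1$ by Equation 7. Lemma 3 proves the claim for $m_+$ together with coordinate $j$.

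*Coordinates $l\ne j$.* Given the label sequence, these coordinates, with their random parameters, are independent of each other and of coordinate $j$. It suffices to show that each margin vector has conditional law within $o(1)$ of $Q$, uniformly over $m_+\in K$.

The active set has the same law in the construction and under $Q$. Fix one with $(1-\eta)/2\le R\lambda/m\le1-\eta/2$, which excludes probability $o(1)$. The total number of positive examples in active leaves is $\mathrm{Bin}(m_+,Ra/(\theta m))$ in the construction, and $\mathrm{Poi}(Ra)$ under $Q$.

In both cases, $Ra$ is uniform on the same interval, whose length $\ell=\epsilon_2Ra_0$ is of order $\epsilon_2m$. By Equation 11, both totals have point probabilities at most $(1+O(\epsilon_1))/\ell$. Both equal $Ra+O_P(\epsilon_1m)=Ra+o_P(\ell)$, so they lie in that interval with probability tending to one. By Lemma 3, their laws are within $o(1)$ of each other. These estimates are uniform in $m_+$ and the active set.

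The same argument applies to the negative total. Under both laws, the two totals are independent because $a$ and $b$ are. Given the totals, both laws distribute the examples independently and uniformly over the active leaves. This proves the claim about the joint law.

Finally, $d_0=2m_+-m-\sum_{i=1}^rd_i$ in every model. The landscape is therefore a function of the variables in the lemma. ∎

### B.3 The expected errors differ

**Lemma 5** *Under $\mathcal P_j$,*

$$L(H_j)=\frac12-\eta\Big(\theta-\frac12\Big)-(1-\eta)\frac{\Phi(a_0,b_0)}{2\lambda}+o_P(\lambda^{-1/2}). \tag{12}$$

*Let $l\ne j$. If $\theta=\frac12$, every hypothesis in $H_l$ has error $\frac12+O(\epsilon_2)$. In Setting I,*

$$L(H_l)=\frac12-\Big(\theta-\frac12\Big)\big(\eta+(1-\eta)\,\mathbf E\operatorname{sgn}\Delta_{a_0,b_0}\big)+o_P(1). \tag{13}$$

**Proof.** Use the Poisson process above. On the event (10), the error of $h_j$, averaged over its tie-breaking coins, is

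$$\frac12-\frac12\delta_0\operatorname{sgn}d_0-\frac1{2T}\sum_{i=1}^r|z_i|\,\mathbf 1\{\text{interval }i\text{ contains a point}\}.$$

Given $(a,b)$, the sum has independent terms, mean $\rho r\Phi(a,b)$, and variance $O(m)$, by Equations 8 and 9.

The function $d\mapsto|d|-\mathbf 1\{|d|=1\}$ is 2-Lipschitz on the integers. Coupling Poisson variables by independent increments therefore gives $\Phi(a,b)=\Phi(a_0,b_0)+O(\epsilon_2\lambda)$. Also $\Phi(a_0,b_0)=O(\sqrt\lambda)$. By Equation 7, the sum divided by $2T$ is thus $(1-\eta)\Phi(a_0,b_0)/(2\lambda)+o_P(\lambda^{-1/2})$.

Next, $A-B=\rho r(a-b)+O_P(\sqrt m)$, so in both settings

$$\delta_0=2\theta-1+2u-(A-B)/T=\eta(2\theta-1)+o_P(\lambda^{-1/2}).$$

If $\theta=\frac12$, leaf $0$ contributes only to the remainder. If $\theta>\frac12$, then $d_0>0$ with probability tending to one. Lemma 2(c) replaces the averaged error by $L(H_j)$ at a cost of $O_P(m^{-1/2})$. This proves Equation 12.

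In $H_l$, outside the exceptional case of Step 2, an active leaf has $mp_i=a_0(1+O(\epsilon_2))$ and $mq_i=b_0(1+O(\epsilon_2))$. Moreover, $R\lambda\le m$ and $\delta_0=2\theta-1+2u-\sum_{i\ge1}\delta_i$. For $\theta=\frac12$, this gives $\sum_i|\delta_i|=O(\epsilon_2)$, which also holds in the exceptional case. Now apply Equation 1.

In Setting I, the counts of an active leaf converge in law to independent Poisson variables with means $a_0$ and $b_0$. Together with $R\lambda/m\to1-\eta$ and $\delta_0\to\eta(2\theta-1)$, this gives Equation 13. ∎

For $\Delta=\Delta_{\lambda/2,\lambda/2}$, we have $P(\Delta=d)=e^{-\lambda}I_{|d|}(\lambda)$. The identity $\mathbf E[Uf(U)]=a\,\mathbf Ef(U+1)$ for $U\sim\mathrm{Poi}(a)$ gives

$$\mathbf E|\Delta|=\tfrac\lambda2\,\mathbf E[\operatorname{sgn}(\Delta+1)-\operatorname{sgn}(\Delta-1)]=\lambda e^{-\lambda}(I_0+I_1).$$

Since $I_0-2I_1/\lambda=I_2$, we obtain $\Phi(\lambda/2,\lambda/2)=2\lambda\psi(\lambda)$. Put $s=(1-\eta)\psi(\lambda)$, which is of order $\lambda^{-1/2}$. For $\theta=\frac12$, Lemma 5 becomes

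$$L(H_j)=\tfrac12-s+o_P(s),\qquad L(H_l)=\tfrac12+o(s)\quad(l\ne j). \tag{14}$$

### B.4 Completing the proofs

**Proof of Theorem 1.** Use Setting I with $\theta=\frac12$, $\lambda=\lambda^*$ and $\eta\gamma<\epsilon$. Since $\lambda^*>2$, we have $r<m\le n$. Apply Lemmas 4 and 5 and Equation 14. ∎

**Proof of Theorem 2.** Take $\theta=\frac12$. By Lemma 4, every selection rule has an index $j$ that it selects under $\mathcal P_j$ with probability at most $1/k+o(1)$. By Lemma 2(c), its regret on any problem is at least

$$\mathbf E\big[L(H_{\hat\jmath})-\min_lL(H_l)\big]-Ck/\sqrt m.$$

The quantity in brackets is nonnegative, and $m^{-1/2}=o(s)$. Averaging over $\mathcal P_j$ and using Equation 14 gives $\mathrm{Reg}\ge(1-1/k-o(1))s$.

For estimation, compare $\mathcal P_1$ and $\mathcal P_2$. If $k=1$, construct these priors with two coordinates and discard the second. Every real $F$ satisfies

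$$\min\{|F-\tfrac12+s|,s\}+\min\{|F-\tfrac12|,s\}\ge s.$$

Both terms are bounded by $s$, so changing the prior changes their expectations by $o(s)$. By Equation 14, the average risks under the two priors sum to at least $(1-o(1))s$. Hence $\mathrm{Est}\ge(1-o(1))s/2$.

If $n\ge m$, Setting I with $\lambda=\lambda^*$ gives $s=(1-\eta)g$. If $n\to\infty$ and $n/m\to0$, Setting II with $r=n-1$ gives $s\sim(1-\eta)g$. In both cases, let $\eta\to0$ after taking the limit in $m$.

For the last claim, pass to a subsequence on which $n/m\to\alpha\in[0,\infty]$. The case $\alpha=0$ is already covered. Otherwise use Setting I with $\eta=\frac12$ and $\lambda=\max\{2,2/\alpha\}$. Eventually $r\le n-1$ and $s\ge c\min\{1,\sqrt\alpha\}\ge cg$. ∎

**Proof of Theorem 3.** Use Setting I with $k=2$, $\lambda=\frac52$ and $\theta=\frac35$, and discard the second coordinate. Then $(a_0,b_0)=(\frac32,1)$. Summing the Poisson series gives

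$$\mathbf E\operatorname{sgn}\Delta_{3/2,1}=0.2357\ldots,\qquad\Phi(\tfrac32,1)=0.8480\ldots$$

Under both priors, $L(H_0)\to0.4$. Fix $\eta$ sufficiently small. By Lemma 5, with probability tending to one, $L(H_1)<0.331$ under $\mathcal P_1$ and $L(H_1)>0.476$ under $\mathcal P_2$.

By Lemma 4, a rule selects $H_1$ with the same probability $v$ under both priors, up to $o(1)$. Lemma 2(c) applies to $H_0$ as a table with one leaf. The worst-case regret is therefore at least

$$\max\{0.069(1-v),\,0.076v\}-o(1)\ge\frac{0.069\cdot0.076}{0.145}-o(1),$$

which exceeds $0.036$ for large $m$. ∎

## C Proof of Theorem 4

We use two standard facts.

- If $F$ is a function of independent examples and $F_t$ does not depend on example $t$, then $\operatorname{Var}F\le\sum_t\mathbf E(F-F_t)^2$ (Efron & Stein, 1981).
- The laws $\mathrm{Bin}(t,w)$ and $\mathrm{Poi}(tw)$ are within $tw^2$ in total variation (Le Cam, 1960).

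**The identity.** For any function $f$ and any leaf, exchangeability gives

$$\mathbf E_m[N^+f(d)]=mp\,\mathbf E_{m-1}f(d+1),\qquad\mathbf E_m[N^-f(d)]=mq\,\mathbf E_{m-1}f(d-1). \tag{15}$$

Therefore

$$m\delta_i\,\mathbf E_{m-1}\operatorname{sgn}d_i=\mathbf E_m\big[N_i^+\operatorname{sgn}(d_i-1)-N_i^-\operatorname{sgn}(d_i+1)\big].$$

Checking the cases $d_i=0$, $|d_i|=1$ and $|d_i|\ge2$ shows that the bracket equals $|d_i|-\mathbf 1\{|d_i|=1\}-J_i$. Summing over the leaves proves Equation 6.

**The hidden term.** Given $s\ge1$ examples in leaf $i$, the expectation of $J_i$ is proportional to $(p_iq_i/w_i^2)^{\lfloor s/2\rfloor}$. It is largest for $p_i=q_i$, where it equals $s\chi(s)$, with

$$\chi(s)=\frac{2\lfloor s/2\rfloor}{s}\binom s{\lfloor s/2\rfloor}2^{-s}\le\sqrt{\frac2{\pi s}}.$$

The leaf sizes sum to $m$. The Cauchy–Schwarz inequality thus gives $\mathbf EJ\le\sqrt{2nm/\pi}$.

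For a second bound, let $B_i\sim\mathrm{Bin}(m-1,w_i)$. Then $\mathbf EJ_i\le mw_i\,\mathbf E\chi(1+B_i)$. If $mw_i\ge7$, Jensen's inequality and $\mathbf E(1+B_i)^{-1}\le1/(mw_i)$ give

$$\mathbf E\chi(1+B_i)\le\sqrt{2/(7\pi)}<0.302<2\psi(2)\le2\gamma.$$

If $mw_i<7$, replacing $B_i$ by a Poisson variable costs at most $49/m$. For every $\lambda>0$,

$$\mathbf E\chi(1+\mathrm{Poi}(\lambda))=\frac{e^{-\lambda}}\lambda\sum_{j\ge1}2j\left(\frac{(\lambda/2)^{2j}}{j!\,j!}+\frac{(\lambda/2)^{2j+1}}{j!\,(j+1)!}\right)=2\psi(\lambda)\le2\gamma.$$

Hence $\mathbf EJ\le2\gamma m+49$. Combining both bounds with Equation 6 and Lemma 2(b) yields

$$-C/m\le L_m-\mathbf EG\le g+C/m. \tag{16}$$

**Estimation.** Deleting an example changes the sum in Equation 4 by at most two. Thus $\operatorname{Var}G\le1/m$, and Equation 16 gives the first claim.

**Selection.** By Equation 16 and Lemma 2(c), there are numbers $\beta_j\in[0,g]$ and a random $\xi$, with $\mathbf E\xi\le Ck/\sqrt m$, such that both $E_D(h_j)$ and $L(H_j)$ are within $\xi$ of $G_j+\beta_j$ for every $j$.

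Let $v_j=(\tau-G_j)_+/g$, and let $*$ index a model with least expected error. Then

$$\sum_jv_jG_j=\tau-g\sum_jv_j^2,\qquad G_*\ge\tau-gv_*,\qquad\sum_jv_j\beta_j-\beta_*\le g(1-v_*).$$

It follows that

$$\sum_jv_jE_D(h_j)-L(H_*)\le g\Big(1-\sum_jv_j^2\Big)+2\xi\le\Big(1-\frac1k\Big)g+2\xi.$$

Taking expectations completes the proof. ∎

## D Proofs of Theorems 5 and 6

**Proof of Theorem 5.** Let $v$ be the hold-out size, so that $m-v\ge m/3$. The hold-out estimate differs from $Z_{m-v}$ by at most $1/(2\sqrt v)$ in expected absolute value. Lemma 2 gives $\mathbf E|Z_{m-v}-L_{m-v}|\le C/\sqrt m$ and $|L_{m-v}-L_m|\le Cv\sqrt{\bar n}/m^{3/2}$. All three terms are at most $C\bar n^{1/6}/\sqrt m$.

The excess error of the selected hypothesis is at most twice the largest estimation error plus $\max_j|E_D(h_j)-L(H_j)|$. Bound each maximum by a sum and take expectations. ∎

**Proof of Theorem 6.** (a) Here $J=0$. Use Equation 6, Lemma 2(b), and $\operatorname{Var}G\le1/m$.

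(b) Let $f(d)=\operatorname{sgn}(d)(1-\cos(\pi d/2))$. Then $|f|\le2$ and $f(d+1)+f(d-1)=2\operatorname{sgn}d$ for all integers $d$. Put $\lambda_i=mw_i$ and $\Lambda=m^{1/3}$. Define $F=\frac12-\frac1{2m}\sum_i\varphi_i(d_i)$, where

$$\varphi_i(d)=\begin{cases}d\,f(d)-\frac{\lambda_i}2\big(f(d+1)-f(d-1)\big)&\text{if }\lambda_i\le\Lambda,\\ |d|&\text{if }\lambda_i>\Lambda.\end{cases}$$

We compare $\mathbf E_m\varphi_i(d_i)$ with $m\delta_i\mathbf E_{m-1}\operatorname{sgn}d_i$. For $\lambda_i>\Lambda$, Equation 15 and Lemma 2(a) bound the absolute difference by $\lambda_iP_{m-1}(|d_i|\le1)\le C\lambda_i/\sqrt\Lambda$.

For $\lambda_i\le\Lambda$, Equation 15 gives

$$\mathbf E_m[d_if(d_i)]=m\delta_i\mathbf E_{m-1}\operatorname{sgn}d_i+\tfrac{\lambda_i}2\,\mathbf E_{m-1}[f(d_i+1)-f(d_i-1)].$$

The last example enters the leaf with probability $w_i$, so the absolute difference is at most $C\lambda_iw_i\le C\lambda_i\Lambda/m$. Summing over the leaves and using Lemma 2(b), we obtain

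$$|\mathbf EF-L_m|\le C(\Lambda^{-1/2}+\Lambda/m).$$

Deleting an example changes $\sum_i\varphi_i(d_i)$ by at most one if its leaf has $\lambda_i>\Lambda$. Otherwise the change is at most $C(\Lambda+B_i)$, where $B_i\sim\mathrm{Bin}(m-1,w_i)$ counts the other examples in that leaf. Since $\mathbf EB_i^2\le2\Lambda^2$, the Efron–Stein inequality gives $\operatorname{Var}F\le C\Lambda^2/m$. Hence $\mathbf E|F-L_m|\le Cm^{-1/6}$.

Each $\varphi_i$ is even. For equal $w_i$, the estimate therefore depends only on the multiset of the $|d_i|$. Equation 5 determines this multiset: the lowest nonzero coefficient gives the number of zero margins, and the remaining factors can be removed in order of increasing degree. ∎
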